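\documentclass{birkjour}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\def\l{\lambda}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Which Perturbations Keep a Weak Vector Equilibrium Problem Solvable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the upper semicontinuous vector bifunctions on a compact convex set whose weak equilibrium problem has a solution after every convex perturbation. They are those that are essentially quasimonotone on simplices. In infinite dimension this condition coincides with L\'aszl\'o's essential quasimonotonicity, while in each finite dimension it is strictly weaker. Next we fix an arbitrary continuous nonconvex real function and find all linear operators for which its mixed variational inequality is solvable for all convex data and all positive multiples of the operator. There are exactly two families. One consists of symmetric operators, and the other is defined by a reverse Cauchy--Schwarz inequality. The second family leads to an existence theorem that needs neither generalized convexity nor a potential. As an application, we make unsolvable vector equilibrium problems solvable by a linear perturbation.
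\end{abstract}

\maketitle

\section{Introduction}

Ky Fan's minimax inequality \cite{Fan1}, in the form popularized by Blum and Oettli \cite{BO}, is the common source of many existence theorems in optimization and game theory. Its weak vector version involves a convex set $K$, a space $Z$ ordered by a cone $C$, and a bifunction $f:K\times K\to Z$. One looks for $x_0\in K$ with
\begin{equation}\label{EP}
f(x_0,y)\notin-\inte C,\quad\forall y\in K.
\end{equation}
A second bifunction $g$ gives the perturbed problem of finding $x_0\in K$ with
\begin{equation}\label{Per}
f(x_0,y)+g(x_0,y)\notin-\inte C,\quad\forall y\in K.
\end{equation}

L\'aszl\'o \cite{La} calls $f$ \emph{$C$-essentially quasimonotone} (relative to the second variable) if
\begin{equation}\label{EQ}
\sum_i\l_i f\Big(\sum_j\l_jy_j,\,y_i\Big)\notin-\inte C
\end{equation}
for every convex combination $\sum_j\l_jy_j$ of points of $K$. For $Z=\R$ this is the $0$-diagonal convexity of Zhou and Chen \cite{ZC}. If $K$ is compact then, under semicontinuity and diagonal assumptions, \eqref{EQ} makes \eqref{Per} solvable for every $g$ that is $C$-convex in $y$ \cite[Theorem 5.7, Remark 5.8]{La}. A single hypothesis on $f$ thus serves all convex perturbations at once. This suggests asking \emph{which perturbations a given bifunction tolerates}. Is \eqref{EQ} necessary for tolerating all of them? When some are not tolerated, which ones remain?

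We show that $f$ tolerates all convex perturbations exactly when \eqref{EQ} holds for affinely independent points (Theorem \ref{main1}). No local convexity is assumed. Whether this is the same as L\'aszl\'o's condition depends on the dimension. For separately upper semicontinuous $f$ it is the same if $\dim K=\infty$. It is strictly weaker in every finite dimension, already for $Z=\R^2$.

For the second question we take the basic example $f(x,y)=H(y)-H(x)$, where $H$ is real, continuous and not convex. We perturb it by a bilinear form $m$ and a convex function $h$. Then \eqref{Per} becomes the mixed variational inequality
\begin{equation}\label{MVI}
\l\, m(x_0,y-x_0)+h(y)-h(x_0)+H(y)-H(x_0)\ge0,\quad\forall y\in K.
\end{equation}
Let $N(H)$ be the set of directions of the lines on which $H$ is not convex. Theorem \ref{main2} states that \eqref{MVI} is solvable for all $\l>0$, all $h$ and all compact convex $K$ if and only if $m(v,v)\le0$ on $N(H)$ and either $m$ is symmetric or
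\begin{equation}\label{RCS}
m(v,v)\,m(w,w)\le m(v,w)\,m(w,v)\quad\text{for all }v\in N(H)\text{ and all }w.
\end{equation}
The symmetric family is expected, because it has a potential. The family \eqref{RCS} contains problems that are not of KKM type and have no potential. Its strict form also gives solutions for nonlinear operators (Theorem \ref{exist}).

The closest converse results known to us are due to John \cite{Jo} and to Bianchi and Pini \cite{BP}. They characterize proper quasimonotonicity by the solvability of a scalar Minty problem on all compact convex subsets, in a setting where the sets to be intersected are convex. For the role of the finite intersection property see \cite{CS}. The idea that stability under perturbations turns a qualitative condition into an additive one is familiar from \cite{ACL}, where an operator is shown to be monotone if it stays quasimonotone after adding any constant. Without convexity, equilibria have been obtained from cyclic antimonotonicity \cite{CG}, and mixed variational inequalities have been studied under generalized convexity assumptions \cite{GL,IL}. We are not aware of an earlier necessary and sufficient condition in either of our two settings, or of an existence theorem based on \eqref{RCS}.

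Section 2 collects the tools. Section 3 answers the first question, and Section 4 compares the answer with \eqref{EQ}. Section 5 contains the classification for \eqref{MVI} and an application to vector problems without solutions.

\section{Preliminaries}

Throughout, $X$ and $Z\ne\{0\}$ are real Hausdorff topological vector spaces. The cone $C\subseteq Z$ is convex and pointed, and $e\in\inte C$ is fixed. We write $z\le z'$ for $z'-z\in C$ and $z<z'$ for $z'-z\in\inte C$. The letter $K$ always denotes a nonempty compact convex subset of $X$.

A map $\varphi:K\to Z$ is \emph{$C$-convex} if $\varphi((1-t)x+ty)\le(1-t)\varphi(x)+t\varphi(y)$ for $x,y\in K$ and $t\in[0,1]$. It is \emph{$C$-upper semicontinuous} ($C$-usc) if $\{x\in K:\varphi(x)<z\}$ is open in $K$ for each $z\in Z$. Sums of $C$-usc maps are $C$-usc. By compactness, a $C$-usc map is bounded above by a multiple of $e$.

We use two further elementary facts.
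\begin{itemize}
\item[(F1)] If $b:K\to\R$ is bounded and lower semicontinuous and $c:K\to C$ is continuous, then $-bc$ is $C$-usc. Indeed, given $x_0$ and $\varepsilon>0$, for $x$ near $x_0$ we have
$$-b(x)c(x)\le-(b(x_0)-\varepsilon)c(x_0)-b(x)(c(x)-c(x_0)),$$
and the last term tends to $0$ as $x\to x_0$.
\item[(F2)] If a compact convex set $E\subseteq X\times\R$ projects onto $K$, then its \emph{lower boundary} $y\mapsto\min\{r:(y,r)\in E\}$ is bounded, convex and lower semicontinuous on $K$. Indeed, its sublevel sets are projections of compact sets.
\end{itemize}

\begin{remark}\label{semi}
Condition (c) of \cite[Lemma 3.5]{La} asks that for each net $x_\alpha\to x$ there be a net $z_\alpha\to z$ with $\varphi(x_\alpha)\le z_\alpha$ and $z\le\varphi(x)$. It is presented there as weaker than $C$-upper semicontinuity, but it implies it: if $\varphi(x)<z'$, then $z<z'$, so eventually $\varphi(x_\alpha)\le z_\alpha<z'$. Hence we lose nothing by working with $C$-usc maps.
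\end{remark}

\begin{definition}
A bifunction $g:K\times K\to Z$ is a \emph{convex perturbation} if, for all $x,y\in K$, the map $g(\cdot,y)$ is $C$-usc, the map $g(x,\cdot)$ is $C$-convex, and $g(x,x)=0$.
\end{definition}

\begin{definition}
A bifunction $f:K\times K\to Z$ is \emph{$C$-simplicially quasimonotone} if \eqref{EQ} holds for all convex combinations of affinely independent points of $K$.
\end{definition}

\begin{lemma}[Fan \cite{Fan}]\label{fan}
Let $G(y)$, $y\in K$, be closed subsets of $K$. If $\co A\subseteq\bigcup_{y\in A}G(y)$ for each finite $A\subseteq K$, then the sets $G(y)$ have a common point.
\end{lemma}

Section 5 uses two standard tools in $\R^n$. The first is the proximal map $J$ of a proper lower semicontinuous convex function $\Phi$. It is continuous and satisfies $z-Jz\in\partial\Phi(Jz)$, and $\partial\Phi$ is monotone \cite[Sections 24, 31]{Ro}.

The second is the Brouwer degree \cite[Section 2.1]{FP}. It is invariant under homotopies without zeros on the boundary, and it equals the sum of the indices of the zeros when these are finite in number. A zero at which the map has an invertible derivative has index equal to the sign of the determinant.

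\section{Solution existence under all convex perturbations}

We begin with the exact condition. The main work is to build, from one bad simplex, a perturbation that destroys all solutions in $K$. Since $X$ may have no nonzero continuous linear functional, we build it from lower semicontinuous convex functions.

\begin{theorem}\label{main1}
Let $K\subseteq X$ be nonempty, compact and convex, and let $f:K\times K\to Z$ be $C$-usc in its first variable. The following are equivalent.
\begin{itemize}
\item[(i)] Problem \eqref{Per} has a solution for every convex perturbation $g$.
\item[(ii)] $f$ is $C$-simplicially quasimonotone.
\end{itemize}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). The sets $G(y)=\{x\in K:f(x,y)+g(x,y)\notin-\inte C\}$ are closed. Suppose that $A\subseteq K$ is finite and that $x\in\co A$ lies in no $G(y)$ with $y\in A$. By Carath\'eodory's theorem, $x$ is a convex combination $\sum\l_iy_i$ of affinely independent points of $A$. Then
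$$\sum\l_if(x,y_i)<-\sum\l_ig(x,y_i)\le-g(x,x)=0,$$
contrary to (ii). So Lemma \ref{fan} gives a solution.

(i)$\Rightarrow$(ii). Suppose that $y_0,\dots,y_k\in K$ are affinely independent, that $\l_i>0$ and $\sum\l_i=1$, and that $a=\sum\l_iy_i$ satisfies
$$z:=\sum\l_if(a,y_i)<0.$$
Let $\Delta=\co\{y_0,\dots,y_k\}$, with barycentric coordinates $\beta_i:\Delta\to[0,1]$. We construct a convex perturbation for which \eqref{Per} has no solution.

\emph{Step 1: a perturbation on $\Delta$.} Put $z_i=z-f(a,y_i)$, so that $\sum\l_iz_i=0$. Fix $\rho>0$ with $z_i+\rho e\in C$ for all $i$. For $\mu>0$ and $x,y\in\Delta$ let
$$c_i(x)=z_i+\Big(\rho+\mu\frac{\beta_i(x)}{\l_i}\Big)e,\qquad g_0(x,y)=\sum_i\big(\beta_i(y)-\beta_i(x)\big)c_i(x).$$
Define also
\begin{align*}
\chi(x)&=\sum_i\frac{\beta_i(x)^2}{\l_i}-1=\sum_i\frac{(\beta_i(x)-\l_i)^2}{\l_i},\\
\varphi_j(x)&=f(x,y_j)+z_j-\sum_i\beta_i(x)z_i.
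\end{align*}
For each $x\in\Delta$ there is $j$ with $\beta_j(x)\le\l_j$, and for this $j$
$$f(x,y_j)+g_0(x,y_j)=\varphi_j(x)+\mu\Big(\frac{\beta_j(x)}{\l_j}-1-\chi(x)\Big)e\le\varphi_j(x)-\mu\chi(x)e.$$
Every $\varphi_j$ is $C$-usc and $\varphi_j(a)=z<0$. Hence all $\varphi_j$ are $<0$ on an open neighbourhood of $a$ in $\Delta$. Outside it, $\chi$ is bounded away from $0$ and the $\varphi_j$ are bounded above. We may therefore fix $\mu$ so large that each $x\in\Delta$ has an index $j$ with $f(x,y_j)+g_0(x,y_j)<0$. By semicontinuity and compactness, there is then $\varepsilon>0$ such that
\begin{equation}\label{margin}
\forall x\in\Delta\ \exists j:\quad f(x,y_j)+g_0(x,y_j)<-\varepsilon e.
\end{equation}

\emph{Step 2: extension to $K$.} By Tietze's theorem, the functions $\beta_i$ in the formula for $c_i$ have continuous extensions $K\to[0,1]$. This gives continuous maps $c_i:K\to C$.

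For integers $r\ge1$ and $y\in K$ put
$$b_i^r(y)=\min\big\{(1-t)\beta_i(u)+tr:\ y=(1-t)u+tw,\ u\in\Delta,\ w\in K,\ t\in[0,1]\big\}.$$
This is the lower boundary of the convex hull of two compact convex sets, the graph of $\beta_i$ over $\Delta$ and $K\times\{r\}$. By (F1) and (F2),
$$g_r(x,y)=\sum_i\big(b_i^r(y)-b_i^r(x)\big)c_i(x)$$
is a convex perturbation.

On $\Delta$ we have $b_i^r\le b_i^{r+1}\le\beta_i$. Fix $y\in\Delta$ and let $(u_r,w_r,t_r)$ attain the minimum above. Then $t_r\le1/r$. Since $K-K$ is bounded, $y-u_r=t_r(w_r-u_r)\to0$, and so
$$b_i^r(y)\ge(1-t_r)\beta_i(u_r)\to\beta_i(y).$$
The upper semicontinuous functions $\beta_i-b_i^r$ thus decrease to $0$ on $\Delta$, and by Dini's theorem they do so uniformly. The $c_i$ take values in $C$ and are bounded above. Hence we can fix $r$ with $g_r\le g_0+\varepsilon e$ on $\Delta\times\Delta$. By \eqref{margin}, $\Delta$ is contained in the open set
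$$U=\{x\in K:\ f(x,y_j)+g_r(x,y_j)<0\text{ for some }j\}.$$

\emph{Step 3: the points outside $U$.} Let $d$ be the lower boundary of the convex hull of $\Delta\times\{0\}$ and $K\times\{1\}$. It is nonnegative and vanishes exactly on $\Delta$. For $\nu>0$ consider the convex perturbation
$$g(x,y)=g_r(x,y)+\nu\big(d(y)-d(x)\big)e.$$
As $g(x,y_j)\le g_r(x,y_j)$, no point of $U$ solves \eqref{Per}. On the compact set $K\setminus U$, the function $d$ is bounded away from $0$ and $f(\cdot,y_0)+g_r(\cdot,y_0)$ is bounded above. So for large $\nu$ we have $f(x,y_0)+g(x,y_0)<0$ on $K\setminus U$, and \eqref{Per} has no solution.
\end{proof}

\begin{remark}
The implication (ii)$\Rightarrow$(i) is the argument of \cite[Lemma 5.6]{La} combined with Carath\'eodory's theorem. It uses only the semicontinuity of the sum $f+g$. By Remark \ref{semi}, it contains the compact case of \cite[Theorem 5.7]{La}.
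\end{remark}

\begin{remark}
In a Hilbert space it suffices to test (i) on the proximal perturbations
$$g(x,y)=L(y-x)+\mu\<x-a,y-x\>e,$$
where $a\in K$, $\mu>0$ and $L:X\to Z$ is continuous and linear. Indeed, with the notation of the proof, we can choose $L$ with $L(y_j-a)=z_j$. For each $x\in K$, averaging with the weights $\l_j$ shows that $\<x-a,y_j-x\>\le-\|x-a\|^2$ for some $j$. Step 1 then applies on all of $K$, with $\chi(x)=\|x-a\|^2$ and $\varphi_j(x)=f(x,y_j)+L(y_j-x)$.
\end{remark}

\section{The case of infinite dimensional sets}

For $Z=\R$, simplicial and essential quasimonotonicity agree. Indeed, the linear function $(\l_i)\mapsto\sum\l_if(a,y_i)$ attains its minimum over the weights with barycentre $a$ at a vertex, and a vertex is supported on affinely independent points. Theorem \ref{main1} therefore characterizes $0$-diagonal convexity.

This argument is not available for vector values. In infinite dimension, however, there is room to move the points into general position, and L\'aszl\'o's condition is again necessary.

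\begin{theorem}\label{infdim}
Let $K\subseteq X$ be compact, convex and of infinite dimension, and let $f:K\times K\to Z$ be $C$-usc in each variable separately. Then \eqref{Per} has a solution for every convex perturbation if and only if $f$ is $C$-essentially quasimonotone.
\end{theorem}

\begin{proof}
By Theorem \ref{main1}, it suffices to turn a violation of \eqref{EQ} into one with affinely independent points. After a translation, we may assume that $\sum_{i=1}^k\l_iy_i=0$ and $\sum_{i=1}^k\l_if(0,y_i)<0$.

Let $Y$ be the span of the $y_i$. Choose $w_1,\dots,w_k\in K$ linearly independent modulo $Y$, and put $w=\sum\l_iw_i$. By semicontinuity in the first variable, we can fix a small $t\in\,]0,1[$ with
\begin{equation}\label{viol}
t f(tw,w)+(1-t)\sum_{i=1}^k\l_if(tw,y_i)<0.
\end{equation}
For $0<s<t$ let $r=1-(1-t)s/t$, so that $s<r<1$. The points
$$y_0'=rw,\qquad y_i'=(1-s)y_i+sw_i\quad(1\le i\le k)$$
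belong to $K$ and satisfy $ty_0'+(1-t)\sum_{i=1}^k\l_iy_i'=tw$.

These points are affinely independent. Indeed, let $\sum_{i=0}^k\mu_iy_i'=0$ and $\sum_{i=0}^k\mu_i=0$. Modulo $Y$ we get $s\mu_i+r\l_i\mu_0=0$ for $i\ge1$. Summing gives $(r-s)\mu_0=0$, so all $\mu_i$ vanish.

As $s\to0$, we have $y_0'\to w$ and $y_i'\to y_i$. By semicontinuity in the second variable, \eqref{viol} remains true for small $s$ with $y_0',y_1',\dots,y_k'$ as second arguments.
\end{proof}

No finite dimension is large enough for Theorem \ref{infdim}. The next example shows this, and so the existence part of Theorem \ref{main1} applies to problems not covered by \eqref{EQ}.

\begin{example}
Let $n\ge1$, $Z=\R^2$, $C=\R^2_+$ and $e=(1,1)$. Let $K\subseteq\R^n$ be the closed ball of radius $2$ about $0$. Let the unit vectors $v_0,\dots,v_n$ be the vertices of a regular simplex centred at $0$. Put $R_j=\R_+v_j$, $S=\bigcup_jR_j$ and
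$$W=\{u:\dist(u,R_0)<\dist(u,R_j)\text{ for all }j\ge1\}.$$
Choose continuous $\psi_1,\psi_2:\R^n\to[0,1]$ with disjoint compact supports in $W$ and with $\psi_1(v_0)=\psi_2(2v_0)=1$. Define
$$\psi=\psi_1\cdot(-2,1)+\psi_2\cdot(2,-4),\qquad f(x,y)=\psi(y-x)+L\dist(y-x,S)\,e,$$
where $L>0$ is fixed below. Then $f$ is continuous and $f(x,x)=0$.

Give the points $v_0,2v_0,v_1,\dots,v_n$ weights proportional to $1,\frac12,2,\dots,2$. Their barycentre is $0$, and the sum in \eqref{EQ} is a positive multiple of $(-1,-1)$. Thus $f$ is not $C$-essentially quasimonotone.

Since $0\notin W$, there is $\gamma>0$ with $\psi(u)\ge-\gamma\|u\|e$ for all $u$. Any $n$ of the $v_j$ are linearly independent. Hence there is $c>0$ such that $\|\sum p_i\|\ge c\sum\|p_i\|$ whenever the $p_i$ lie in the union of $n$ of the rays. Take $L=\gamma(1+c)/c$.

We claim that $f$ is $C$-simplicially quasimonotone. Let $a=\sum\l_iy_i$ be a convex combination of at most $n+1$ points, with $\l_i>0$. Put $u_i=\l_i(y_i-a)$, and let $p_i\in R_{j(i)}$ be a point of $S$ nearest to $u_i$. With $D=\sum\|u_i-p_i\|$ we have
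\begin{equation}\label{exsum}
\sum\l_if(a,y_i)=\sum\l_i\psi(y_i-a)+LDe.
\end{equation}
If $j(i)$ takes all $n+1$ values, then it takes the value $0$ only once, so at most one $y_i-a$ lies in $W$. Each value of $\psi$ has a nonnegative coordinate, and therefore so does \eqref{exsum}. Otherwise, $\sum u_i=0$ gives
$$D\ge\Big\|\sum p_i\Big\|\ge c\Big(\sum\|u_i\|-D\Big).$$
Then $LD\ge\gamma\sum\|u_i\|$, and \eqref{exsum} belongs to $C$. This proves the claim.
\end{example}

\section{On the linear perturbations of nonconvex problems}

By Theorem \ref{main1}, the bifunction $H(y)-H(x)$ of a continuous real function tolerates all convex perturbations only if $H$ is convex. We now determine which linear perturbations it tolerates otherwise. The following notion is the key.

\begin{definition}
A real bilinear form $m$, not necessarily symmetric, is \emph{Lorentzian at} $v$ if $m(v,v)<0$ and
$$m(v,v)m(w,w)-m(v,w)m(w,v)<0\quad\text{for all }w\notin\R v.$$
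\end{definition}

The last expression is a determinant, so it does not change when a multiple of $v$ is added to $w$. We identify a matrix $M$ with the form $(u,w)\mapsto\<Mu,w\>$.

Our plan is to replace $H$ by its convex envelope and to show that each spurious solution created in this way has index $-1$. Index counts that distinguish pure from mixed equilibria are known in game theory \cite{GPS}, and the map $F$ below is Robinson's normal map \cite{Rob} with a proximal map in place of the projection. We include an error parameter for later use.

\begin{lemma}\label{key}
Let $K\subseteq\R^n$ be nonempty, compact and convex. Let $H:K\to\R$ be continuous, let $T:\R^n\to\R^n$ be differentiable, and let $\eta\ge0$. Denote by $N_\eta$ the set of unit vectors parallel to some segment $[y,y']\subseteq K$ such that
\begin{equation}\label{defect}
H((1-t)y+ty')>(1-t)H(y)+tH(y')+\eta\quad\text{for some }t\in[0,1].
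\end{equation}
If $T'(x)$ is Lorentzian at $v$ for all $x\in K$ and $v\in N_\eta$, then some $x_0\in K$ satisfies
$$\<T(x_0),y-x_0\>+H(y)-H(x_0)\ge-(n+1)\eta,\quad\forall y\in K.$$
\end{lemma}

\begin{proof}
Let $\Phi$ be the lower boundary of the convex hull of the graph of $H$, extended by $+\infty$ outside $K$. Let $J:\R^n\to K$ be its proximal map, and put
$$F(z)=T(Jz)+z-Jz.$$
Since $F(z)-z$ is bounded, the zeros of $F$ form a compact set, and $F$ has degree $1$ on large balls. Assume that the conclusion fails. We show that every zero of $F$ is then isolated and has index $-1$, which is impossible.

\emph{Step 1: a flat direction.} Let $F(z_0)=0$ and $x_0=Jz_0$. Then $p_0:=z_0-x_0=-T(x_0)$ belongs to $\partial\Phi(x_0)$. So the affine function $\ell(y)=\Phi(x_0)+\<p_0,y-x_0\>$ satisfies $\ell\le\Phi\le H$ on $K$. As the conclusion fails at $x_0$, it follows that
\begin{equation}\label{gap}
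H(x_0)>\Phi(x_0)+(n+1)\eta.
\end{equation}
By Carath\'eodory's theorem, we can write $x_0=\sum\l_iy_i$ and $\Phi(x_0)=\sum\l_iH(y_i)$ with at most $n+2$ points of $K$ and positive weights. Then $\ell(y_i)=H(y_i)$ for all $i$, so $\Phi=\ell$ on the polytope $P=\co\{y_i\}$.

If no segment of $P$ satisfied \eqref{defect}, induction on the number of points would give $H(x_0)\le\sum\l_iH(y_i)+(n+1)\eta$, contrary to \eqref{gap}. Hence some $v\in N_\eta$ is parallel to $P$. As $x_0$ lies in the relative interior of $P$, there is $\sigma>0$ with $x_0\pm\sigma v\in P$. Consequently
\begin{equation}\label{flat}
p_0\in\partial\Phi(x_0+\sigma v)\cap\partial\Phi(x_0-\sigma v).
\end{equation}

\emph{Step 2: a homotopy.} For $\zeta\in\R^n$ let
$$D(\zeta)=\big\{u\in\R^n:\ \<\zeta-u,u\>\ge\sigma|\<\zeta-u,v\>|\big\}.$$
This set is convex, and its elements satisfy $\|u\|\le\|\zeta\|$. It contains $Q\zeta:=\<\zeta,v\>v$. It also contains $u=J(z_0+\zeta)-x_0$. Indeed, $p_0+\zeta-u\in\partial\Phi(x_0+u)$, so \eqref{flat} and monotonicity give $\<\zeta-u,u\mp\sigma v\>\ge0$.

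For $t\in[0,1]$ define
\begin{align*}
u_t(\zeta)&=(1-t)\big(J(z_0+\zeta)-x_0\big)+tQ\zeta\in D(\zeta),\\
F_t(\zeta)&=T(x_0+u_t(\zeta))-T(x_0)+\zeta-u_t(\zeta).
\end{align*}
Then $F_0(\zeta)=F(z_0+\zeta)$.

\emph{Step 3: the index.} We claim that some punctured neighbourhood of $0$ contains no zero of any $F_t$. Otherwise $F_{t_k}(\zeta_k)=0$ with $0\ne\zeta_k\to0$. Put $u_k=u_{t_k}(\zeta_k)$ and $M=T'(x_0)$. Then $u_k\to0$. Moreover $u_k\ne0$, since $u_k=0$ would force $\zeta_k=0$. We have
$$\zeta_k-u_k=-Mu_k+o(\|u_k\|).$$
We may assume that $u_k/\|u_k\|\to w$. Divide the inequality defining $D(\zeta_k)$ by $\|u_k\|$, and also by $\|u_k\|^2$. In the limit we obtain, respectively,
$$\<Mw,v\>=0,\qquad\<Mw,w\>\le0.$$
Since $\<Mv,v\><0$, the first relation gives $w\notin\R v$. The two relations together give
$$\<Mv,v\>\<Mw,w\>-\<Mv,w\>\<Mw,v\>\ge0.$$
This is impossible, because $M$ is Lorentzian at $v$.

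Thus $z_0$ is an isolated zero of $F$, and its index is that of $F_1$ at $0$. The derivative $F_1'(0)=MQ+I-Q$ has determinant $\<Mv,v\><0$, so the index is $-1$.
\end{proof}

Taking $\eta=0$, we obtain an existence theorem.

\begin{theorem}\label{exist}
Let $K\subseteq\R^n$ be nonempty, compact and convex, let $H:K\to\R$ be continuous, and let $T:\R^n\to\R^n$ be differentiable. Assume that, for each $x\in K$, the matrix $T'(x)$ is Lorentzian at the direction of every segment of $K$ on which $H$ is not convex. Then there is $x_0\in K$ with
$$\<T(x_0),y-x_0\>+H(y)-H(x_0)\ge0,\quad\forall y\in K.$$
\end{theorem}

For linear operators we now show that this mechanism and the minimization of a potential account for all cases. For a continuous $H:X\to\R$, the set of directions of nonconvexity is
$$N(H)=\{v\in X:\ H(a+\sigma v)+H(a-\sigma v)<2H(a)\text{ for some }a\in X,\ \sigma>0\}.$$
It is open, and it is empty only when $H$ is convex. In that case \eqref{MVI} is always solvable by Theorem \ref{main1}.

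\begin{theorem}\label{main2}
Let $H:X\to\R$ be continuous and not convex, and let $m:X\times X\to\R$ be a continuous bilinear form. The following are equivalent.
\begin{itemize}
\item[(i)] Problem \eqref{MVI} has a solution for every $\l>0$, every nonempty compact convex $K\subseteq X$ and every continuous convex $h:K\to\R$.
\item[(ii)] The same holds whenever $\dim K\le2$ and $h$ is a continuous linear functional.
\item[(iii)] $m(v,v)\le0$ for all $v\in N(H)$, and $m$ is symmetric or satisfies \eqref{RCS}.
\end{itemize}
\end{theorem}

\begin{proof}
Write $m=s+\omega$ with $s$ symmetric and $\omega$ skew. Clearly (i) implies (ii).

(ii)$\Rightarrow$(iii). Suppose that (iii) fails. We first find $v\in N(H)$, a subspace $V\ni v$ of dimension at most $2$, and an inner product $G$ on $V$ such that
\begin{equation}\label{nondeg}
m+tG\text{ is nondegenerate on }V\text{ for all }t\ge0.
\end{equation}
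If $m(v,v)>0$ for some $v\in N(H)$, take $V=\R v$ and any $G$.

Otherwise $\omega\ne0$, and the pairs $(v,w)\in N(H)\times X$ that violate \eqref{RCS} form a nonempty open set. A nonzero bilinear form cannot vanish on such a set, so one of these pairs has $\omega(v,w)\ne0$. Let $V$ be its span. In a suitable basis of $V$, the matrix of $m$ is
$$\begin{pmatrix}s_1&\kappa\\-\kappa&s_2\end{pmatrix},\qquad s_1,s_2\in\{-1,0,1\},\quad s_1\le s_2,\quad\kappa\ne0,$$
and its determinant $D$ is positive. If $s_1=s_2=-1$, take $G=I$. Then $\det(m+tG)=(t-1)^2+\kappa^2>0$. If $s_2\ge0$, take $G=\mathrm{diag}(1,D)$. Then
$$\det(m+tG)=D+ts_2+D(t^2+s_1t)\ge3D/4.$$
This proves \eqref{nondeg}.

Choose $a$ and $\sigma$ for $v$ as in the definition of $N(H)$. Let $B\subseteq V$ be a closed $G$-ball about $0$ that contains $\pm\sigma v$ in its interior. Apply (ii) with $K=a+B$ and $h=-\l m(a,\cdot)$. We get $u_\l\in B$ with
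\begin{equation}\label{ul}
\l\,m(u_\l,u'-u_\l)+H(a+u')-H(a+u_\l)\ge0,\quad\forall u'\in B.
\end{equation}
Let $u$ be a cluster point of $u_\l$ as $\l\to\infty$. Then $u$ minimizes the linear function $m(u,\cdot)$ over $B$. Hence $m(u,\cdot)+tG(u,\cdot)=0$ on $V$ for some $t\ge0$, and \eqref{nondeg} gives $u=0$.

So $u_\l\to0$, and for large $\l$ we may take $u'=u_\l\pm\sigma v$ in \eqref{ul}. Adding the two inequalities and letting $\l\to\infty$, we get $H(a+\sigma v)+H(a-\sigma v)\ge2H(a)$. This contradicts the choice of $a$ and $\sigma$.

(iii)$\Rightarrow$(i). Condition (iii) is invariant under positive multiples of $m$, so we may take $\l=1$. Put $H_1=H+h$.

\emph{The symmetric case.} Let $x_0$ minimize $H_1(x)+\frac12m(x,x)$ over $K$. For $y\in K$ put $v=y-x_0$. Minimality gives, for $t\in[0,1]$,
$$\psi(t):=t\,m(x_0,v)+H_1(x_0+tv)-H_1(x_0)\ge-\tfrac12t^2m(v,v).$$
If $v\in N(H)$, this yields $\psi(1)\ge0$. If $v\notin N(H)$, then $\psi$ is convex and $\psi(0)=0$. So $\psi(1)\ge\psi(t)/t\ge-\frac12t\,m(v,v)$ for all $t\in\,]0,1]$, and again $\psi(1)\ge0$. Thus $x_0$ solves \eqref{MVI}.

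\emph{The nonsymmetric case.} Here \eqref{RCS} holds, and it reads
\begin{equation}\label{RCS2}
s(v,v)s(w,w)+\omega(v,w)^2\le s(v,w)^2,\qquad v\in N(H),\ w\in X.
\end{equation}
We first check that $s(v,v)<0$ on $N(H)$. A point of $N(H)$ with $s(v,v)=0$ would be a local maximum of the quadratic form, so $s$ would be negative semidefinite. The Cauchy--Schwarz inequality and \eqref{RCS2} would then give $\omega=0$ on $N(H)\times X$. Hence $\omega$ would vanish identically, which is excluded.

For each $y$, the points $x_0\in K$ that satisfy the inequality in \eqref{MVI} form a closed set. By the finite intersection property, we may assume that $K$ is a polytope. Identify its span with $\R^n$.

Fix $\eta>0$, and let $N_\eta$ be the set of Lemma \ref{key} for $H_1$. A limit of segments satisfying \eqref{defect} satisfies it with $\ge$ in place of $>$. Such a limit is a nondegenerate segment on which $H_1$, and hence $H$, is not convex. So the closure of $N_\eta$ is a compact subset of $N(H)$, and there is $c>0$ with $s(v,v)\le-c$ on $N_\eta$. For $0<\delta<c/2$ put
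$$\theta=\sqrt{1-2\delta/c},\qquad m_\delta=s+\theta\omega+\delta\<\cdot,\cdot\>.$$

We claim that $m_\delta$ is Lorentzian at every $v\in N_\eta$. First,
$$m_\delta(v,v)=s(v,v)+\delta\le\theta^2s(v,v)<0.$$
Now let $w\in\R^n\setminus\R v$. After adding a multiple of $v$, we may assume $s(v,w)=0$. Then \eqref{RCS2} gives $\omega(v,w)^2\le-s(v,v)s(w,w)$, and in particular $s(w,w)\ge0$. Therefore
\begin{align*}
&m_\delta(v,v)m_\delta(w,w)-m_\delta(v,w)m_\delta(w,v)\\
&\qquad\le\theta^2s(v,v)\big(s(w,w)+\delta\|w\|^2\big)+\theta^2\omega(v,w)^2\\
&\qquad\le\theta^2\delta\,s(v,v)\|w\|^2<0.
\end{align*}

By Lemma \ref{key}, there is $x\in K$ with
$$m_\delta(x,y-x)+H_1(y)-H_1(x)\ge-(n+1)\eta,\quad\forall y\in K.$$
Let $\delta\to0$ and then $\eta\to0$, each time passing to a convergent subsequence in $K$. The limit solves \eqref{MVI}.
\end{proof}

The criterion gives explicit thresholds. The next example also shows that the usual hypotheses of existence theorems can all fail under \eqref{RCS}.

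\begin{example}
Let $X=\R\times\R^d$, let $S$ be a skew $d\times d$ matrix with operator norm $\|S\|$, and put
$$H(t,u)=\|u\|^2-t^2,\qquad m\big((t,u),(t',u')\big)=-\alpha tt'+\<u+Su,u'\>.$$
Then \eqref{MVI} is solvable for all $\l$, $K$ and $h$ if and only if
$$\alpha\ge1+\|S\|^2.$$
Indeed, $N(H)=\{(t,u):\|u\|<|t|\}$, and $m(v,v)\le0$ on this set exactly when $\alpha\ge1$. This settles the case $S=0$. In \eqref{RCS} it suffices to take $v=(1,u)$ with $\|u\|<1$ and $w=(0,u')$. The inequality becomes
$$(\|u\|^2-\alpha)\|u'\|^2\le\<u,u'\>^2-\<Su,u'\>^2.$$
It holds if $\alpha\ge1+\|S\|^2$. For $S\ne0$, the choice $u'=Su$ shows that this bound is necessary.

Now let $\alpha\ge1+\|S\|^2$, and consider $\Psi(x,y)=m(x,y-x)+H(y)-H(x)$ on the unit ball.
\begin{itemize}
\item We have $\Psi(0,(\pm1,0))<0=\Psi(0,0)$. So $\Psi(0,\cdot)$ is not quasiconvex, and the sets $\{x:\Psi(x,y)\ge0\}$ violate the covering condition of Lemma \ref{fan}.
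\item For $x=(0,u)\ne0$, both $\Psi(x,-x)$ and $\Psi(-x,x)$ are negative. So $\Psi$ is not cyclically antimonotone, and no potential decreases along all pairs with $\Psi(x,y)<0$.
\item For $x=(1,0)$, both of these values are positive. So $\Psi$ is not quasimonotone.
\end{itemize}
\end{example}

\begin{remark}
The symmetric mechanism can be destroyed by an arbitrarily small skew part. On $\R^2$, take $m(x,y)=\<-x+Sx,y\>$ with $S$ skew. For every continuous nonconvex $H$, condition (iii) holds when $S=0$ and fails when $S\ne0$. In contrast, the matrices that are Lorentzian at every vector of a given compact set of unit vectors form an open set, since the definition only has to be checked on orthonormal pairs $(v,w)$.
\end{remark}

This openness lets us return to the motivation given in \cite{La} for \eqref{Per}, namely to make an unsolvable problem \eqref{EP} solvable. The perturbation below is affine in $y$, so it does not remove the nonconvexity of $f(x,\cdot)$. Nevertheless, one choice works for all convex constraints.

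\begin{corollary}\label{repair}
Let $K\subseteq\R^n$ be nonempty, compact and convex, and let $f:K\times K\to Z$. Assume that there are
\begin{itemize}
\item[(i)] a continuous linear functional $\xi$ on $Z$, nonnegative on $C$, with $\xi(e)=1$,
\item[(ii)] a $C^1$ map $A:\R^n\to\R^n$,
\item[(iii)] a symmetric matrix $B$ with one negative and $n-1$ positive eigenvalues,
\end{itemize}
such that
$$\xi(f(x,y))\ge\<A(x),y-x\>+\tfrac12\<B(y-x),y-x\>,\quad\forall x,y\in K.$$
Then there is a symmetric matrix $M$ with the following property. For every nonempty closed convex $K'\subseteq K$ and every continuous $C$-convex $h:K'\to Z$, some $x_0\in K'$ satisfies
$$f(x_0,y)+\<Mx_0,y-x_0\>e+h(y)-h(x_0)\notin-\inte C,\quad\forall y\in K'.$$
\end{corollary}

\begin{proof}
Let $q(y)=\frac12\<By,y\>$, and let $P$ be the compact set of unit vectors with $q(v)\le0$. Choose $\delta>0$ such that $M_0=B-\delta I$ has the same signature as $B$. For $v\in P$ we have $\<M_0v,v\><0$. By Sylvester's law of inertia, $M_0$ is positive definite on $\{w:\<M_0v,w\>=0\}$. Thus $M_0$ is Lorentzian at every $v\in P$.

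Put $M=\l M_0$ and $T(x)=A(x)-Bx+Mx$. As $\l\to\infty$, we have $T'(x)/\l\to M_0$ uniformly on $K$. Fix $\l$ so large that $T'(x)$ is Lorentzian at $v$ for all $x\in K$ and $v\in P$.

The function $H=q+\xi\circ h$ is convex on every segment of $K'$ whose direction is not in $P$. Theorem \ref{exist} therefore gives $x_0\in K'$ such that, for all $y\in K'$,
$$\<A(x_0)+Mx_0,y-x_0\>+q(y-x_0)+\xi\big(h(y)-h(x_0)\big)\ge0.$$
Hence $\xi$ is nonnegative at the vector in the conclusion. Since $\xi$ is negative on $-\inte C$, that vector is not in $-\inte C$.
\end{proof}

\begin{remark}
Corollary \ref{repair} does cover unsolvable problems. Take $f(x,y)=(\<x,y-x\>+q(y-x))e$ on the unit ball. Testing a solution $x_0$ of \eqref{EP} with $y=(1-t)x_0$ and letting $t\to0$ gives $x_0=0$. But $f(0,y)=q(y)e<0$ for some $y$.

Finally, the classification in Theorem \ref{main2} concerns real $H$ and linear operators. For nonlinear operators and for vector values, Theorem \ref{exist} and Corollary \ref{repair} give sufficient conditions only.
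\end{remark}

\end{document}
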